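# Bulk Wigner–Dyson Statistics of the Fully Connected Random LC Network and of Bounded GOE Pencils: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the results that Fyodorov obtained by supersymmetry for two random matrix pencils $H-\lambda W$. In the first, $H$ is a GOE matrix, $W$ is deterministic and positive definite with norm at most a constant times its mean eigenvalue, and the energy is bounded and in the bulk. The second describes the fully connected network with equiprobable $L$ and $C$ bonds, at any bounded value of the rescaled frequency. In both cases we obtain the mean density and show that all local correlation functions have the GOE limit, with no averaging over energy. A positivity argument yields the loop equations, and an elementary maximum principle shows that they have only one solution. We use neither Dyson Brownian motion, nor two-resolvent estimates, nor any previously known local law or universality theorem.

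## I. Introduction

A network of ideal inductances and capacitances can oscillate with no applied voltage. If the bonds are chosen at random, its resonance frequencies form a random spectrum, and one may ask how that spectrum fluctuates.

Fyodorov [1] proposed a mean-field model for this question. Take $N$ internal nodes and two terminals $A,B$, and join every pair of nodes except $AB$. Each bond is independently an inductance ($h=1$) or a capacitance ($h=-1$), with equal probabilities. At angular frequency $\Omega$ put $\lambda=(LC\Omega^2-1)/(LC\Omega^2+1)$. By Kirchhoff's laws the resonances are the roots $\lambda_1,\dots,\lambda_N$ of $\det(H-\lambda W)$, where

$$
W_{ij}=(N+2)\delta_{ij}-1,\qquad H_{ij}=-h_{ij}\ \ (i\ne j),\qquad H_{ii}=h_{Ai}+h_{Bi}+\sum_{k\ne i}h_{ik}. \tag{1}
$$

This is a *regular pencil*: $H$ is real symmetric and $W$ is positive definite. The other regular pencil studied in [1] has $H$ in the Gaussian orthogonal ensemble (GOE), which we normalize to have density proportional to $\exp(-\frac N4\operatorname{Tr}H^2)$.

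We say that random points $\lambda_1,\dots,\lambda_N$ have *Wigner–Dyson statistics at $E$ with density $\rho$* if the numbers $x_\alpha=\pi N\rho\,(\lambda_\alpha-E)$ satisfy

$$
\lim_{N\to\infty}\mathbb E\sum_{\alpha_1,\dots,\alpha_k\ \text{distinct}}f(x_{\alpha_1},\dots,x_{\alpha_k})=\int_{\mathbb R^k} fR_k \tag{2}
$$

for all $k\ge1$ and $f\in C_c(\mathbb R^k)$. Here $R_k$ are the functions for which (2) holds for the GOE itself, with $E=0$ and $\rho=1/\pi$. They are classical [2]. In particular $R_1=1/\pi$ and $\pi^2R_2(x_1,x_2)=1-Y_2(|x_1-x_2|)$, where

$$
Y_2(x)=\Big(\frac{\sin x}{x}\Big)^2+\frac{d}{dx}\Big(\frac{\sin x}{x}\Big)\int_x^\infty\frac{\sin t}{t}\,dt. \tag{3}
$$

**Theorem.** *Fix $K\ge1$. The matrix $W$ and the energy $E\in[-K,K]$ may depend on $N$.*

*(a) Let $H$ be a GOE matrix. Let $W$ be deterministic, real symmetric and positive definite, normalized by $\operatorname{Tr}W=N$, with eigenvalues $w_i\le K$. Suppose that the first equation in*

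$$
m=-\frac1N\sum_i\frac1{Ew_i+m},\qquad \rho=\frac1{\pi N}\sum_i\frac{w_i\operatorname{Im}m}{|Ew_i+m|^2} \tag{4}
$$

*has a solution with $\operatorname{Im}m\ge1/K$. Then the eigenvalues of the pencil have Wigner–Dyson statistics at $E$ with density $\rho$.*

*(b) Let $\gamma$ be the standard Gaussian measure. The equation*

$$
m=\int\frac{d\gamma(x)}{x-E-m} \tag{5}
$$

*has a unique solution with $\operatorname{Im}m>0$. The rescaled resonances $\sqrt N\lambda_\alpha$ of the network (1) have Wigner–Dyson statistics at $E$ with density $\rho=\operatorname{Im}m/\pi$.*

Since $E$ may depend on $N$, the convergence is uniform in $E$. Integrating the case $k=1$ therefore gives the mean density in the usual sense. On any compact interval $I$ where the hypotheses hold, the expected fraction of points in $I$ is $\int_I\rho+o(1)$.

Equations (4) are the saddle-point equation and density of [1], with $m=-t+iq$. That paper lists no hypotheses on $W$, and ours quantify its assumptions that $q\neq0$ and that sums over $i$ are of order $N$. We need no lower bound on $W$. Some upper bound is necessary: if all $w_i$ but one tend to zero fast enough, only one eigenvalue can stay bounded, although (4) gives $\rho=1/\pi$ at $E=0$.

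With $m=-G_1+iG_2$, Eq. (5) reads $G_2+iG_1=\frac12\int_0^\infty e^{iu(E+m)/2-u^2/8}\,du$. The prefactor $\frac12$ is absent from the equation printed in [1], but the Gaussian tail stated there requires it.

The calculation in [1] is a formal saddle-point analysis. The limiting densities are known rigorously: (4) goes back to Pastur and Girko, as noted in [1], and (5) was proved for random Laplacians in [3]. For the local statistics there are two rigorous routes.

The first combines a local law, the relaxation of Dyson Brownian motion and a comparison argument. It covers (a) when $W^{-1}$ is also bounded [4]. It also gives gap and energy-averaged statistics for Laplacians without terminals [5]. Fixed energies require the homogenization theory of [6].

The second route rests on the theorem of Bourgade and Huang [7] that the microscopic loop equations characterize the GOE limit. They classify the solutions of a holonomic system for ratios of characteristic polynomials. Riabov [8] gave another proof, through Taylor recursions and parabolic equations for the coefficients that these leave free. For inhomogeneous matrices, deriving the loop equations takes an eigenvector estimate as further input. Guionnet, Huang and Wang [9] use quantum unique ergodicity, which they obtain from a two-resolvent local law.

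We follow the second route and shorten both of its halves.

* **Deriving the equations.** We replace the eigenvector estimate by the positivity of one sum of squares. This is an infinitesimal relative of the Schur convexity of orbital integrals [10].
* **Proving uniqueness.** We use ratios of characteristic polynomials that are bounded by one. Uniqueness then reduces to the second-derivative test at a maximum.

Several ingredients of the second step are due to others. Exponential observables with the power $-\frac12$ appear in [7], and our bounded ones are the characteristic functions of the $K$-matrix in scattering theory [11]. Translation invariance as a consequence of the loop equations appears in [8], as do the test function vanishing at the origin and the use of maximum principles with induction on the number of variables. The moment bound (13) follows [7, 12].

Besides (2) for the GOE, we use only textbook facts. These include the Herglotz representation, the Berry–Esseen theorem, the inequalities of Hoeffding, McDiarmid and Hanson–Wright, and the bound $O(1)$, outside an exponentially unlikely event, on the norm of a sub-Gaussian Wigner matrix.

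Section II proves a general criterion and applies it to the Gaussian pencil. Section III applies it to the network. An elementary stability lemma, used for both models, is in the Appendix.

## II. Wigner–Dyson statistics for regular Gaussian pencils

### A. A criterion

An event holds *with overwhelming probability* if it fails with probability $O(N^{-D})$ for every $D$. We write $Y\prec a$, or $Y=O_\prec(a)$, if for each $\epsilon>0$ we have $|Y|\le N^\epsilon a$ with overwhelming probability. The variables whose expectations we estimate in this way have moments bounded by powers of $N$, so these bounds pass to expectations. By a net argument, resolvent bounds that are uniform in the spectral parameter hold for all its values simultaneously.

Put $\ell=N^{-1/200}$ and $\eta=\operatorname{Im}z$. We use two kinds of spectral parameter:

* $z$ is *near* if $|z|\le C\eta$ and $(CN)^{-1}\le\eta\le C\ell^4$, for an arbitrary fixed $C$;
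* $z$ is *far* if $|z|\le2\ell$ and $\eta\ge\ell^4$.

Let $M$ be a random symmetric operator on an $N$-dimensional Euclidean space. Let $\mu_\alpha,u_\alpha$ be the eigenvalues and orthonormal eigenvectors of $M-E$. Greek indices refer to this basis. Write $\langle\cdot\rangle$ for $N^{-1}\operatorname{Tr}$ or $N^{-1}\sum_\alpha$, and set

$$G(z)=(M-E-z)^{-1},\qquad s(z)=\langle G(z)\rangle .$$

Given a deterministic $\omega$ with $|\omega|\le C$ and $\operatorname{Im}\omega\ge c>0$, define

$$
x_\alpha=N\mu_\alpha\operatorname{Im}\omega,\qquad S(\zeta)=\frac{s\big(\zeta/(N\operatorname{Im}\omega)\big)-\operatorname{Re}\omega}{\operatorname{Im}\omega}=\sum_\alpha\frac1{x_\alpha-\zeta}-\frac{\operatorname{Re}\omega}{\operatorname{Im}\omega}. \tag{6}
$$

Let $\mathcal P$ be the algebra of polynomials, independent of $N$, in the functionals

$$S(\zeta)\quad(\zeta\notin\mathbb R),\qquad \exp\Big(\frac12\int_{i\epsilon y}^{iy}S(\zeta)\,d\zeta\Big)\quad(y\in\mathbb R\setminus\{0\},\ 0<\epsilon<1).$$

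It is closed under conjugation. The exponentials have modulus at most one, because $\operatorname{Im}S(\zeta)$ has the sign of $\operatorname{Im}\zeta$.

Finally, let $\mathcal L$ be a deterministic linear map on symmetric operators with $\operatorname{Tr}D\mathcal L(D)\le C\operatorname{Tr}D^2$ for all $D$, and put $\Xi=\mathcal L(M)$. For a vector field $V(M)$ on the space of symmetric operators, possibly complex valued, $\operatorname{div}V$ denotes the trace of its derivative. We consider three conditions.

**(A)** $\|\Xi\|\prec1$, and $\operatorname{Im}s(i\eta)\prec1$ for $1/N\le\eta\le\ell$.

**(B)** $s(z)-\omega\prec\ell$ for far $z$.

**(C)** For every $\Phi\in\mathcal P$, uniformly in near $z$ and far $z'$, the integration by parts formula

$$
\mathbb E\Big[\frac1{2N}\operatorname{Tr}\Xi V-\frac1{N^2}\operatorname{div}V\Big]=O(\ell^2) \tag{7}
$$

holds for the fields

$$
V=\Psi G(z),\qquad V=\Psi G(z'),\qquad V=\Phi\,(\phi Q\psi+\psi Q\phi). \tag{8}
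$$

Here $\Psi$ is $\Phi$ or $\Phi\operatorname{Im}s(z)$, and $\phi=\operatorname{Im}G(z)$, $\psi=\operatorname{Im}G(z')$, $Q=[M,[M,\Xi]]$.

**Proposition.** *Under (A)–(C), the eigenvalues of $M$ have Wigner–Dyson statistics at $E$ with density $\operatorname{Im}\omega/\pi$.*

The proof occupies the next two subsections.

### B. The loop equations

Let $z$ be near. Condition (A) gives $\operatorname{Im}s(z)\prec1$. Integrating $|s'|\le\operatorname{Im}s/\eta$ from $z$ to the far point $z+i\ell^4$ and using (B), we get $s(z)\prec1$. Since $\sum_\alpha|\partial s/\partial\mu_\alpha|=\operatorname{Im}s/\eta$, it follows that

$$\Psi\prec1,\qquad \sum_\alpha|\partial\Psi/\partial\mu_\alpha|\prec N.$$

Put

$$\xi_\alpha=\Xi_{\alpha\alpha}+2\operatorname{Re}\omega,\qquad t(z)=\frac1N\sum_\alpha\frac{\xi_\alpha}{\mu_\alpha-z}-|\omega|^2 .$$

Differentiating the resolvent gives $\operatorname{div}G=-\frac12[(\operatorname{Tr}G)^2+\operatorname{Tr}G^2]$. For the first field in (8), Eq. (7) therefore becomes

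$$
\mathbb E\,\Psi\Big[t+(s-\omega)(s-\bar\omega)+\frac{s'}N\Big](z)=\frac2{N^2}\,\mathbb E\sum_\alpha\frac{\partial\Psi/\partial\mu_\alpha}{\mu_\alpha-z}+O(\ell^2). \tag{9}
$$

The second field gives the same identity at $z'$. There (B) applies, and the two terms containing derivatives are $O_\prec(N^{-1}\ell^{-8})$. Hence

$$
\mathbb E\,\Psi\,t(z')\prec\ell\qquad\text{for far }z'. \tag{10}
$$

The main step is to carry this bound down to near points.

**Lemma 1.** *Under (A)–(C), $\mathbb E\,\Phi\,t(z)\prec\ell$ for every $\Phi\in\mathcal P$ and near $z$.*

The idea is that, on average, $\xi_\alpha$ cannot increase faster than a constant times $\mu_\alpha$. Its local averages are small on both sides of the origin by (10), so it is small in between.

*Proof.* Since $\Phi=\frac14\sum_{j=0}^3i^j|\Phi+i^j|^2$, we may assume $\Phi\ge0$. The third field in (8) has entries

$$V_{\alpha\beta}=\Phi\,\kappa_{\alpha\beta}\,\Xi_{\alpha\beta},\qquad \kappa_{\alpha\beta}=(\mu_\alpha-\mu_\beta)^2(\phi_\alpha\psi_\beta+\phi_\beta\psi_\alpha)\ge0,$$

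where $\phi_\alpha,\psi_\alpha$ are the eigenvalues of $\phi,\psi$. Thus

$$\operatorname{Tr}\Xi V=\Phi\sum_{\alpha,\beta}\kappa_{\alpha\beta}\,\Xi_{\alpha\beta}^2\ge0 .$$

We compute the divergence at an operator with simple spectrum. The directions $u_\alpha u_\alpha^T$ contribute nothing, since they fix the eigenvectors and $V$ has zero diagonal.

Now take the direction $D=u_\alpha u_\beta^T+u_\beta u_\alpha^T$ with $\alpha<\beta$. The eigenvalues are stationary, while

$$\dot u_\alpha=\frac{u_\beta}{\mu_\alpha-\mu_\beta},\qquad \dot u_\beta=-\frac{u_\alpha}{\mu_\alpha-\mu_\beta}.$$

Differentiate $u_\alpha^TVu_\beta=\Phi\kappa_{\alpha\beta}\,u_\alpha^T\Xi u_\beta$ and use $V_{\alpha\alpha}=V_{\beta\beta}=0$. This gives

$$u_\alpha^T\dot Vu_\beta=\Phi\,\kappa_{\alpha\beta}\Big[\frac12\operatorname{Tr}D\mathcal L(D)-\frac{\xi_\alpha-\xi_\beta}{\mu_\alpha-\mu_\beta}\Big].$$

Summing over $\alpha<\beta$, we obtain

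$$
\operatorname{div}V\le\Phi\sum_{\alpha,\beta}\phi_\alpha\psi_\beta\big[C(\mu_\alpha-\mu_\beta)^2-(\xi_\alpha-\xi_\beta)(\mu_\alpha-\mu_\beta)\big]. \tag{11}
$$

The sum is a polynomial in traces that depend continuously on $M$, so (11) also holds when the spectrum is not simple.

Choose $z'=\pm\ell+i\ell^2$. Then $\xi_\alpha$, $\langle\phi\rangle$ and $\langle\psi\rangle$ are $O_\prec(1)$. Since $z$ is near, $|\mu_\alpha|\le C|\mu_\alpha-z|$. Hence $\langle\mu^2\phi\rangle\le C\ell^4$, and $\langle|\mu|\phi\rangle\prec\ell^2$ by Cauchy–Schwarz. Condition (B) gives

$$\langle\mu^2\psi\rangle=\operatorname{Im}[z'+z'^2s(z')]\prec\ell^2,\qquad \langle\mu\psi\rangle=\operatorname{Im}[z's(z')]=\pm\ell\operatorname{Im}\omega+O_\prec(\ell^2).$$

After expanding (11), only two terms remain to be considered:

$$N^{-2}\operatorname{div}V\le\Phi\,\langle\xi\phi\rangle\langle\mu\psi\rangle-\Phi\,\langle\phi\rangle\langle\xi\mu\psi\rangle+O_\prec(\ell^2).$$

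Here $\langle\xi\phi\rangle=\operatorname{Im}t(z)$ and $\langle\xi\mu\psi\rangle=\operatorname{Im}[z't(z')]+\ell^2|\omega|^2$. By (10) with $\Psi=\Phi\langle\phi\rangle$, the second term has expectation $O_\prec(\ell^2)$. The left side has expectation at least $-C\ell^2$, by (7) and the positivity of $\operatorname{Tr}\Xi V$. Therefore

$$\pm\,\ell\,\operatorname{Im}\omega\ \mathbb E\,\Phi\operatorname{Im}t(z)\ge-O_\prec(\ell^2)$$

for both signs.

The holomorphic function $f(z)=\mathbb E\,\Phi\,t(z)$ thus satisfies $\operatorname{Im}f\prec\ell$ at near points. The gradient estimate for harmonic functions, on a disc of radius $\eta/2$, gives $f'(z)\prec\ell/\eta$. Integrating from $z$ to $z+i\ell^4$ and applying (10) there proves the lemma. ∎

Insert Lemma 1 into (9) and pass to the variables (6), writing $\partial_\alpha=\partial/\partial x_\alpha$. We obtain the loop equations

$$
\mathbb E\big[(S(\zeta)^2+S'(\zeta)+1)\,\Phi\big]=2\,\mathbb E\sum_\alpha\frac{\partial_\alpha\Phi}{x_\alpha-\zeta}+o(1),\qquad\Phi\in\mathcal P. \tag{12}
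$$

They hold for $\operatorname{Im}\zeta>0$, and by conjugation for $\operatorname{Im}\zeta<0$.

### C. The loop equations determine the limit

*Compactness.* Let $y=\operatorname{Im}\zeta>0$ and $P=S(\zeta)^2+1$. Take $\Phi=P^{p-1}\bar P^p$ in (12). Since $\sum_\alpha|x_\alpha-\zeta|^{-2}\le|S|/y$,

$$\mathbb E|P|^{2p}\le y^{-1}\,\mathbb E|S||P|^{2p-1}+8p\,y^{-2}\,\mathbb E|S|^2|P|^{2p-2}+o(1).$$

We have $|S|^2\le|P|+1$, and $|S-i|\le|P|$ because $|S+i|\ge1$. Hölder's inequality now gives

$$
\limsup_N\|S(\zeta)-i\|_{2p}\le\limsup_N\|P\|_{2p}\le C_p\,(y^{-1}+y^{-2}). \tag{13}
$$

On a compact subset of the upper half-plane, a Herglotz function is bounded by a constant times $|S(i)|$. So the laws of $S$ are tight for locally uniform convergence. From now on $S$ denotes a subsequential limit in law. It inherits (13).

Locally uniform convergence implies vague convergence of the measures in the Herglotz representation. The measure of $S$ is therefore a locally finite sum $\sum_\alpha\delta_{x_\alpha}$. Since $S(iy)\to i$ in $L^2$ as $y\to\infty$, this sum is almost surely nonempty and the representation has no linear term.

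Define $\partial_\alpha$ on $\mathcal P$ by $\partial_\alpha S(\zeta)=-(x_\alpha-\zeta)^{-2}$ and the chain rule. Both before and after the limit,

$$\sum_\alpha\frac{\partial_\alpha S(\zeta')}{x_\alpha-\zeta}=-\frac{\partial}{\partial\zeta'}\,\frac{S(\zeta)-S(\zeta')}{\zeta-\zeta'}.$$

Both sides of (12) are thus expectations of continuous functionals of $S$, bounded by polynomials in $|S(i)|$. Hence the limit satisfies (12) with no error term.

*Translation invariance.* Let $T=\sum_\alpha\partial_\alpha$, so that $TS=-S'$. We claim that $\mathbb E\,T\Phi=0$ for all $\Phi\in\mathcal P$.

By (13), the variables $Z_y=iy\,(S(iy)^2+1)$ are bounded in $L^2$ for $y\ge1$. Let $Z$ be a weak limit along some sequence $y\to\infty$. Cauchy's formula and (13) give $\|S'(iy)\|_2\le Cy^{-2}$. Multiply (12) at $\zeta=iy$ by $iy$. The factor $iy/(x_\alpha-iy)$ is bounded by one and tends to $-1$, so

$$\mathbb E\,Z\Phi=-2\,\mathbb E\,T\Phi\qquad(\Phi\in\mathcal P).$$

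Apply this to $\Phi=\bar Z_y$. It gives

$$|\mathbb E\,Z\bar Z_y|\le4y\,\|S(iy)\|_2\,\|S'(iy)\|_2\to0 .$$

Hence $\mathbb E|Z|^2=0$, and the claim follows.

In particular $\mathbb ES'=0$, so $\mathbb ES=i$ in the upper half-plane. The expected number of points at the origin is at most $y\,\mathbb E\operatorname{Im}S(iy)=y$ for every $y>0$, so almost surely there is none. Adding $2\zeta^{-1}\mathbb E\,T\Phi=0$ to the right side of (12) gives

$$
\mathbb E\big[(S(\zeta)^2+S'(\zeta)+1)\,\Phi\big]=\frac2\zeta\,\mathbb E\sum_\alpha\frac{x_\alpha}{x_\alpha-\zeta}\,\partial_\alpha\Phi. \tag{14}
$$

*A closed equation.* For real arguments define

$$\varphi(y)=\exp\Big(\frac12\int_0^{iy}S(\zeta)\,d\zeta\Big),\qquad F_k(y_1,\dots,y_k)=\mathbb E\prod_{j=1}^k\varphi(y_j).$$

We have $\varphi(0)=1$ and $|\varphi(y)|=\prod_\alpha(1+y^2/x_\alpha^2)^{-1/4}$. So $F_k$ is continuous on $\mathbb R^k$, vanishes at infinity, and reduces to $F_{k-1}$ on each coordinate hyperplane. Off these hyperplanes it is smooth, by (13).

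Let all $\zeta_j=iy_j$ be nonzero, and put $\Phi_\epsilon=\prod_j\exp\big(\frac12\int_{\epsilon\zeta_j}^{\zeta_j}S\big)\in\mathcal P$. Then

$$x_\alpha\,\partial_\alpha\Phi_\epsilon=-\frac{\Phi_\epsilon}2\sum_j\frac{(1-\epsilon)\zeta_j}{x_\alpha-\zeta_j}\cdot\frac{x_\alpha}{x_\alpha-\epsilon\zeta_j}.$$

The last factor is bounded by one and tends to one as $\epsilon\to0$. Use (14) at $\zeta=\zeta_1$ and dominated convergence. With $\Phi_0=\prod_j\varphi(y_j)$, we get

$$\mathbb E\,\Phi_0\Big[S(\zeta_1)^2+2S'(\zeta_1)+1+\sum_{j\ge2}\frac{\zeta_j}{\zeta_1}\,\frac{S(\zeta_1)-S(\zeta_j)}{\zeta_1-\zeta_j}\Big]=0,$$

where the quotient means $S'(\zeta_1)$ if $\zeta_j=\zeta_1$. Now $\varphi'=\frac i2S\varphi$ and $\varphi''=-\frac14(S^2+2S')\varphi$. The identity is therefore

$$
F_k=4\,\partial_{y_1}^2F_k+\sum_{j:\,y_j\ne y_1}\frac{2y_j}{y_1}\,\frac{\partial_{y_1}F_k-\partial_{y_j}F_k}{y_1-y_j}+\sum_{j\ge2:\,y_j=y_1}(\partial_{y_1}-\partial_{y_j})^2F_k. \tag{15}
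$$

*The maximum principle.* Take two limits, possibly arising from different ensembles, with functions $F_k$ and $\tilde F_k$. We have $F_0=\tilde F_0=1$. Suppose that $F_{k-1}=\tilde F_{k-1}$, and let $U$ be the real or imaginary part of $\pm(F_k-\tilde F_k)$.

The function $U$ solves (15), and it vanishes on the coordinate hyperplanes and at infinity. If it were positive somewhere, it would attain a positive maximum off the hyperplanes. There its gradient is zero and its second directional derivatives are nonpositive, so (15) gives $U\le0$. This contradiction proves $F_k=\tilde F_k$.

Since $\overline{\varphi(y)}=\varphi(-y)$, the $F_k$ are all the mixed moments of the bounded process $\varphi$. They determine its law. Hence they determine the law of $S(iy)=-2i\varphi'(y)/\varphi(y)$, and by analytic continuation that of $S$.

Thus all ensembles satisfying (A)–(C) have the same limit. The sum in (2) is a vaguely continuous function of the configuration and is bounded by $C_f(\operatorname{Im}S(i))^k$, so its expectation converges as well. The GOE satisfies (A)–(C), as the next subsection shows with $W=1$, $E=0$ and $m=i$. The common limit is therefore the right side of (2). This proves the Proposition. ∎

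### D. The Gaussian pencil

We now prove part (a). By orthogonal invariance we may take $W$ diagonal. Set

$$M=W^{-1/2}HW^{-1/2},\qquad\mathcal L(D)=WDW,\qquad\omega=-\frac1N\sum_i\frac{w_i}{Ew_i+m}.$$

From (4) we have $|m|,|\omega|\le K$ and $\operatorname{Im}\omega=\pi\rho\ge c$. Also $\operatorname{Tr}D\mathcal L(D)\le K^2\operatorname{Tr}D^2$ and $\|\Xi\|\le K\|H\|\prec1$.

*Condition (C).* The density of $M$ is proportional to $\exp(-\frac N4\operatorname{Tr}M\mathcal L(M))$. By the divergence theorem, (7) holds with zero error.

For the other two conditions put $R=(H-(E+z)W)^{-1}$, so that $G=W^{1/2}RW^{1/2}$ and $s=N^{-1}\sum_iw_iR_{ii}$. A superscript $(i)$ refers to the pencil with row and column $i$ deleted. If $h_i$ is column $i$ of $H$ without its diagonal entry, Schur's formula gives

$$
1/R_{ii}=H_{ii}-(E+z)w_i-h_i^TR^{(i)}h_i. \tag{16}
$$

*Condition (A).* We adapt an argument from [13]. Let $z=i\eta$ with $\eta\ge1/N$. The eigenvalues $p_\alpha$ of $N^{-1}\operatorname{Im}G^{(i)}$ lie in $[0,1]$, and interlacing gives $\sum p_\alpha\ge\operatorname{Im}s-C$.

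Since $W\le K$, the ordered eigenvalues of $K\operatorname{Im}R^{(i)}$ dominate those of $\operatorname{Im}G^{(i)}$. Taking imaginary parts in (16) gives

$$K/|R_{ii}|\ge\sum_\alpha p_\alpha g_\alpha^2,$$

where, conditionally on the minor, the $g_\alpha$ are independent standard Gaussians. The conditional probability that this sum is below one is at most

$$e\prod_\alpha(1+2p_\alpha)^{-1/2}\le\exp\Big(1-\frac12\sum_\alpha p_\alpha\Big).$$

But $|s|\le\max_i|R_{ii}|$. So the event $\operatorname{Im}s>N^\epsilon$ forces, for some $i$, both $|R_{ii}|>K$ and $\sum p_\alpha\ge N^\epsilon-C$. Its probability is at most $CNe^{-N^\epsilon/2}$.

*Condition (B).* Let $z$ be far. We first show that $\|R\|\le C/\eta$ with overwhelming probability. This is immediate if $W$ is bounded below.

In general, put $H_0=H-EW$ and $J=\{i:w_i<\frac12\}$. Then $|J|\le N-N/(2K)$, and $\|H_0\|\le C$ with overwhelming probability. For a real unit vector $y$, the Gaussian vector $H_0y$ has covariance at least $1/N$, so

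$$\mathbb P\big(\|H_0y\|\le(C+1)\delta\big)\le(C'\delta)^N .$$

The unit sphere of $\mathbb R^J$ has a $\delta$-net with at most $(3/\delta)^{|J|}$ points. For small fixed $\delta$, a union bound gives $\|H_0y\|\ge\delta\|y\|$ on $\mathbb R^J$, hence on $\mathbb C^J$, with overwhelming probability. Splitting $x\in\mathbb C^N$ into its parts on and off $J$, we get

$$\|x\|\le C\big(\|R^{-1}x\|+\|W^{1/2}x\|\big).$$

Since $\eta\|W^{1/2}x\|^2=|\operatorname{Im}x^*R^{-1}x|\le\|x\|\,\|R^{-1}x\|$, the bound on $R$ follows. The same argument bounds each $R^{(i)}$.

Put $g=\langle R\rangle$. Because $\|R^{-1}\|\le C$ and $\langle W\rangle=1$, we have $\operatorname{Im}g=\eta\langle RWR^*\rangle\ge c\eta$. The matrix $R-R^{(i)}$, with $R^{(i)}$ padded by zeros, has rank one and norm at most $C/\eta$. Concentration of the quadratic form in (16) therefore gives

$$1/R_{ii}=-(E+z)w_i-g+O_\prec(N^{-1/2}\eta^{-1}),$$

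and so

$$R_{ii}=-\frac1{(E+z)w_i+g}+O_\prec(N^{-1/2}\eta^{-3}).$$

Average over $i$ and apply Lemma 3 of the Appendix, with $d_i=-Ew_i$ and $\varepsilon\prec N^{-1/2}\eta^{-4}\le\ell$. It gives $g-m\prec\ell$. Averaging the last display with weights $w_i$ then gives $s-\omega\prec\ell$. This proves part (a). ∎

## III. Resonance statistics of the fully connected LC network

### A. Reduction to a symmetric operator

Merge the two terminals into one node, labelled $0$. Let $v=(\sqrt2,1,\dots,1)\in\mathbb R^{N+1}$, and let $\Pi$ be the orthogonal projection onto $v^\perp$. Define a symmetric matrix $X$ with zero diagonal by

$$X_{ij}=-\frac{h_{ij}}{\sqrt N},\qquad X_{0j}=-\frac{h_{Aj}+h_{Bj}}{\sqrt{2N}}\qquad(i,j\ge1,\ i\neq j).$$

Its entries $X_e$, indexed by pairs $e=\{i,j\}$, are independent and symmetrically distributed. They have variance $1/N$ and satisfy $|X_e|\le\sqrt{2/N}$. Put

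$$
M=\sum_eX_eB_e,\qquad B_{ij}=\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T-\frac{v_j}{v_i}\mathbf e_i\mathbf e_i^T-\frac{v_i}{v_j}\mathbf e_j\mathbf e_j^T. \tag{17}
$$

The $B_e$ form a basis of the symmetric matrices that annihilate $v$. We identify these with the symmetric operators on $v^\perp$. The coordinates of a matrix in this basis are its off-diagonal entries.

For $x\in\mathbb R^N$, set $x_0=0$ and $y=\Pi(v_ix_i)_{i=0}^N$. The map $x\mapsto y$ is a bijection onto $v^\perp$. By (1) and Lagrange's identity,

$$x^TWx=\sum_{i<j}v_i^2v_j^2(x_i-x_j)^2=(N+2)\|y\|^2,$$

$$x^THx=-\sqrt N\sum_{i<j}X_{ij}v_iv_j(x_i-x_j)^2=\sqrt N\,y^TMy.$$

Thus the eigenvalues of $M$ on $v^\perp$ are exactly $(1+2/N)\sqrt N\lambda_\alpha$.

The Appendix shows that (5) has a unique solution $m$, with $|m|\le1$ and $\operatorname{Im}m\ge c$. It suffices to verify (A)–(C) at the energy $E'=(1+2/N)E$, with $\omega=m$. The remaining factor $1+2/N$ in the scale does not affect (2).

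Take $\mathcal L(D)=\Pi D^{\rm off}\Pi$, where $D^{\rm off}$ is $D$ with its diagonal erased. Then $\operatorname{Tr}D\mathcal L(D)\le\operatorname{Tr}D^2$ and $\Xi=\Pi X\Pi$. The Wigner norm bound and Hoeffding's inequality show that $\|\Xi\|$, $\|M\|$ and $d_i:=M_{ii}-E'$ are all $O_\prec(1)$.

We regard $G=\Pi(M-E'-z)^{-1}\Pi$ as a matrix of size $N+1$, and put $\Gamma(z)=1+\max_{i,j}|G_{ij}|$. With $\partial_e=\partial/\partial X_e$, we have

$$
(M-E'-z)G=\Pi,\qquad\partial_eG=-GB_eG,\qquad\sum_a|G_{aj}|^2=\frac{\operatorname{Im}G_{jj}}\eta\le\frac\Gamma\eta. \tag{18}
$$

Taylor's formula and the symmetry of $X_e$ give

$$
\Big|\mathbb E\,X_ef-\frac1N\,\mathbb E\,\partial_ef\Big|\le\frac C{N^2}\,\mathbb E\sup|\partial_e^3f|, \tag{19}
$$

where the supremum is over $|X_e|\le\sqrt{2/N}$ with the other entries fixed. If $\Gamma\prec N^{1/4}$, such a change of one entry at most doubles $\Gamma$, with overwhelming probability. Indeed, the resolvent identity bounds the new value by $\Gamma'\le\Gamma+CN^{-1/2}\Gamma\Gamma'$.

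Finally, for $i\ge1$ the entry $M_{ii}$ is $N^{-1/2}$ times a sum of $N+1$ independent signs. It follows that

$$
\frac1N\sum_{i=1}^N\frac1{d_i-m}-m\prec N^{-1/2}. \tag{20}
$$

Indeed, the expectation of the left side is $O(N^{-1/2})$, by (5) and the Berry–Esseen theorem. Changing one of the $O(N^2)$ signs changes it by $O(N^{-3/2})$, so McDiarmid's inequality controls the fluctuation.

### B. A bound on the resolvent

A crude estimate is enough for our purposes. We use a moment recursion as in [14] and an induction on scales as in [15].

**Lemma 2.** *Let $|z|\le2\ell$ and $\eta\geq 1/N$. Let $\Lambda\ge1$ be deterministic, with $\theta:=\Lambda^5(N\eta)^{-1/8}\le N^{-\tau}$ for a fixed $\tau>0$. If $\Gamma(z)\prec\Lambda$ and $1/\operatorname{Im}s(z)\prec\Lambda$, then*

$$s(z)-m\prec|z|+\theta,\qquad\Gamma(z)\prec1.$$

*Proof.* Put $\delta=\Lambda^3(N\eta)^{-1/8}$. Fix $i,j$, and use (18) to write

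$$\Delta:=(d_i-z-s)G_{ij}-\Pi_{ij}=-\sum_{a\ne i}X_{ia}G_{aj}-sG_{ij}.$$

We claim that $\Delta\prec\delta$.

For $0\le k\le3$ we have $\partial_e^kG_{ab}\prec\Lambda^{k+1}$. The first expression for $\Delta$ then gives $\partial_e^k\Delta\prec\Lambda^{k+2}$. Since $\Lambda\le N^{1/40}$, these bounds persist under the supremum in (19), and $\Delta$ varies there by $O_\prec(\Lambda^3N^{-1/2})=O_\prec(\delta)$.

Let $p\ge2$ and $U=\Delta^{p-1}\bar\Delta^p$. Apply (19) to $f=G_{aj}U$ for each $a\neq i$:

$$
\mathbb E|\Delta|^{2p}=\mathbb E\Big[\Big(\frac1N\sum_{a\ne i}(GB_{ia}G)_{aj}-sG_{ij}\Big)U-\frac1N\sum_{a\ne i}G_{aj}\,\partial_{ia}U+O_\prec\Big(\frac{\Lambda^{10}}N(|\Delta|+\delta)^{2p-4}\Big)\Big]. \tag{21}
$$

Here

$$(GB_{ia}G)_{aj}=G_{aa}G_{ij}+G_{ai}G_{aj}-\frac{v_a}{v_i}G_{ai}G_{ij}-\frac{v_i}{v_a}G_{aa}G_{aj}.$$

After summation, the first product cancels $sG_{ij}$ up to $O_\prec(\Lambda^2/N)$. Every other summand in (21) contains a factor $G_{ai}$ or $G_{aj}$. By (18), the average of its modulus over $a$ is $O_\prec(\sqrt{\Lambda/(N\eta)})$.

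Each of the three terms in (21) is therefore $O_\prec\big(\Lambda^{10}(N\eta)^{-1/2}(|\Delta|+\delta)^{2p-4}\big)$. Consequently, for every $\epsilon>0$ and large $N$,

$$\mathbb E|\Delta|^{2p}\le N^\epsilon\delta^4\,\mathbb E(|\Delta|+\delta)^{2p-4}.$$

Hölder's inequality gives $\|\Delta\|_{2p}\le C_pN^\epsilon\delta$. Since $p$ is arbitrary, the claim follows.

Put $a_i=(d_i-z-s)^{-1}$, so that $|a_i|\le1/\operatorname{Im}s\prec\Lambda$. As $\Pi_{ij}=\delta_{ij}+O(1/N)$, the claim says that

$$G_{ij}=a_i\big(\delta_{ij}+O_\prec(\delta)\big).$$

Hence $s-N^{-1}\sum_{i=1}^Na_i\prec\Lambda\delta$. Together with (20), this lets us apply Lemma 3 with $w=1$, $g=s$ and $\varepsilon\prec\Lambda^2\delta=\theta$. It gives the bound on $s-m$. Then $\operatorname{Im}s\ge c/2$ with overwhelming probability, so $a_i\prec1$ and $\Gamma\prec1$. ∎

*Condition (B).* At a far point, $\Gamma\le1+1/\eta$ and $\operatorname{Im}s\ge\eta/(\|M-E'\|+1)^2$. Lemma 2 applies with $\Lambda=\ell^{-4}$, for which $\theta\le\ell^{9/2}$. This proves (B), and also $\Gamma\prec1$ at far points.

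*Condition (A).* Let $\eta\le\eta_0$ and $|z|\le C\eta_0$. Write $G_0=G(i\eta_0)$ and expand

$$G(z)=G_0+(z-i\eta_0)G_0^2+(z-i\eta_0)^2G_0G(z)G_0 .$$

By (18) and $\|G(z)\|\le1/\eta$, this gives the first of the inequalities

$$
\Gamma(z)\le C'\,\frac{\eta_0}\eta\,\Gamma(i\eta_0),\qquad\operatorname{Im}s(i\eta)\ge\frac\eta{\eta_0}\operatorname{Im}s(i\eta_0). \tag{22}
$$

The second is immediate from the spectral decomposition.

Fix a small $\tau>0$. Descend along the imaginary axis from $i\ell^4$, dividing $\eta$ by at most $N^\tau$ at each step. By (22), Lemma 2 applies at each new point with $\Lambda=N^\tau$, as long as $N\eta\ge N^{48\tau}$. After a bounded number of steps we have $\Gamma(i\eta)\prec1$ for $N^{48\tau-1}\le\eta\le\ell$.

One more use of (22) gives $\Gamma(z)\prec N^{48\tau}$ at every near point. Since $\tau$ is arbitrary,

$$
\Gamma(z)\prec1\qquad\text{for all near and far }z. \tag{23}
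$$

This proves (A).

### C. Integration by parts

It remains to check (C). In the coordinates (17),

$$\operatorname{Tr}\Xi V=2\sum_eX_eV_e,\qquad \operatorname{div}V=\sum_e\partial_eV_e .$$

By (19), the left side of (7) is at most $CN^{-1}\max_e\mathbb E\sup|\partial_e^3V_e|$ in modulus.

Let $0\le k\le3$. By (23), the derivatives $\partial_e^k$ of $\Phi$, of $\Psi$, and of the entries of $G(z)$ and $G(z')$ are $O_\prec(1)$. This settles the first two fields in (8).

The third field has entries

$$V_{ij}=\Phi\,\big[(\phi\mathbf e_i)^TQ\psi\,\mathbf e_j+(\phi\mathbf e_j)^TQ\psi\,\mathbf e_i\big].$$

The vector $\partial_e^kG(z)\mathbf e_i$ is a combination of at most two columns of $G(z)$, with coefficients $O_\prec(1)$. So (18) gives $\|\partial_e^k\phi\,\mathbf e_i\|\prec N^{1/2}$. The bounds on $\|M\|$ and $\|\Xi\|$, together with $\|G(z')\|\le\ell^{-4}$, give $\|\partial_e^k(Q\psi)\|\prec\ell^{-16}$.

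The error in (7) is thus $O_\prec(N^{-1/2}\ell^{-16})$, which is $O(\ell^2)$. Condition (C) holds, and the Proposition proves part (b). ∎

## IV. Conclusion

Under the hypotheses of the Theorem, both pencils of [1] have the predicted mean density and GOE correlation functions of every order, including the cluster function (3).

The models enter the proof through an upper bound on the local density, an asymptotic formula for the Stieltjes transform at an almost macroscopic scale, and integration by parts. Inequality (11) turns these into the loop equations, and the maximum principle for (15) identifies the limit.

We have not treated spectral edges. Nor have we treated general pencils with non-Gaussian or complex Hermitian $H$, an extension that [1] mentions without carrying out.

## Appendix: A digression on the self-consistent equations

The following is a standard stability computation; compare [5, Proposition 3.5]. Here $\langle\cdot\rangle$ denotes the average with respect to any probability measure.

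**Lemma 3.** *Let $d$ and $w$ be real functions with $0\le w\le K$. Let $\operatorname{Im}z\ge0$, $\operatorname{Im}g>0$ and $\operatorname{Im}m\ge c>0$. Put $a=(d-zw-g)^{-1}$ and $b=(d-m)^{-1}$, and suppose that*

$$|\langle a\rangle-g|\le\varepsilon\operatorname{Im}g,\qquad|\langle b\rangle-m|\le\varepsilon\operatorname{Im}m .$$

*If $\varepsilon\le\varepsilon_0(c)$, then $|g-m|\le C(c,K)\,(|z|+\varepsilon)$.*

*Proof.* Since $\operatorname{Im}a\ge|a|^2\operatorname{Im}g$, we have $\langle|a|^2\rangle\le1+\varepsilon$, and likewise for $b$. In particular $g$ and $m$ are bounded. Since $|a-\bar b|\ge\operatorname{Im}b$,

$$2\operatorname{Re}\langle ab\rangle=\langle|a|^2\rangle+\langle|b|^2\rangle-\langle|a-\bar b|^2\rangle\le2+2\varepsilon-(1-\varepsilon)^2c^2 .$$

Thus $|1-\langle ab\rangle|\ge c^2/4$ for small $\varepsilon$. Averaging the identity $a-b=ab\,(zw+g-m)$ gives

$$(g-m)(1-\langle ab\rangle)=z\langle wab\rangle+O(\varepsilon),$$

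which proves the lemma. ∎

With $\varepsilon=0$ and real $z$, the lemma shows that the solutions of (4) and (5) in the upper half-plane are unique and continuous in $E$.

It remains to prove existence in (5). For real $u$, the integral $\int[(x-u)^2+q^2]^{-1}d\gamma(x)$ decreases strictly from $\infty$ to $0$ as $q$ runs over $(0,\infty)$. It equals one at a unique $q(u)>0$, which is continuous in $u$. The number

$$m=\int\frac{d\gamma(x)}{x-u-iq(u)}$$

has $\operatorname{Im}m=q(u)$ and $|m|\le1$, and it solves (5) with $E=u-\operatorname{Re}m$. This $E$ is continuous in $u$ and differs from $u$ by at most one, so it takes every real value. For $|E|\le K$ we obtain $\operatorname{Im}m\ge\min_{|u|\le K+1}q(u)>0$.
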